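# Maximum Likelihood Beyond Log-Concavity: A Computational Threshold at t = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In t-logistic regression, Student's t regression and many other robust models, the likelihood $p$ of an observation is not log-concave in the parameter, but $p^{1-t}$ is convex for some $t>1$. We determine when this property alone makes a correctly specified model tractable. For $t\le 2$ we give a polynomial time algorithm which approximates the global maximum of the likelihood under arbitrary covariates. For $t<2$ it also estimates the model at the minimax rate, up to a logarithmic factor. For every $t>2$ the same problem needs exponentially many likelihood evaluations, and is NP-hard under randomized reductions. Local search is not a substitute: on $m$ examples, the worst local maximum of t-logistic regression loses about $m^{t-1}$ in log-likelihood when $t<2$, and a constant per example when $t\ge2$.

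## 1. Introduction

A probabilistic model is commonly fitted by minimizing

$$J(\theta)=-\sum_{i=1}^m\log p_\theta(y_i\mid x_i)\tag{1}$$

over a convex set $\Theta\subset\mathbb R^d$, for instance an $L_1$ or $L_2$ ball. If $p_\theta$ is log-concave in $\theta$, this is a convex program. Convex losses, however, are sensitive to label noise (Long and Servedio, 2010). Ding, Vishwanathan, Warmuth and Denchev (2011) therefore proposed t-logistic regression, whose loss grows only logarithmically.

They observed that $p_\theta^{1-t}$ is convex in their model, so that minimizing (1) amounts to minimizing a product of convex functions. From this they derived a block coordinate descent scheme. They also showed that the objective can be multimodal, and gave no guarantee on the quality of the point found. In the worst case the problem is hard, since minimizing even a product of two positive linear functions over a polytope is NP-hard (Matsui, 1996). This leaves open whether the model can be fitted to the noisy data it was designed to describe.

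In this paper we answer that question for the whole class of models with convex $p_\theta^{1-t}$. The table gives the excess $J(\theta)-\min J$ when the labels follow the model. Upper bounds are in expectation, and logarithmic factors and constants depending on $t$ are omitted.

| | $1<t<2$ | $t=2$ | $t>2$ |
|---|---|---|---|
| Worst local minimum of t-logistic regression, fixed $d\ge4$ | $m^{t-1}$ | $m$ | $m$ |
| Achievable in polynomial time for the whole class | at most $d$ | at most $d\,m^{2/3}$ | order $m$, unless NP = RP |

The algorithm needs no distributional assumption on the covariates, no margin, no curvature bound and no initial guess. In the models above, its guarantees depend only logarithmically on the norms of the covariates and of the parameter.

The threshold has a simple source. Block coordinate descent weights an example by $p_\theta^{t-1}$. Under the true parameter $\theta^*$, Jensen's inequality bounds the mean of $(p_\theta/p_{\theta^*})^{t-1}$ by one precisely when $t\le2$. We exploit this by fixing each weight once, as an average over a log-concave distribution built from the earlier examples.

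The paper is organized as follows. Section 2 describes the class of models and Section 3 the estimation problem. Section 4 analyzes local search. The two main results are the algorithm in Section 5 and the matching hardness theorem in Section 6. Related work is discussed in Section 7, and Section 8 gives an outlook.

## 2. t-concave Families of Distributions

### 2.1 Definition

Let $p_\theta(\cdot\mid x)$, $\theta\in\Theta$, be probability densities with respect to a measure $\nu$. Throughout, $t>1$ and $s=t-1$.

**Definition 2.1** *The family is t-concave if $\theta\mapsto p_\theta(y\mid x)^{-s}\in(0,\infty]$ is convex for every $x$ and $y$.*

In the terminology of convex geometry, the likelihood is $(1-t)$-concave. A t-concave family is $t'$-concave for every $t'>t$. A log-concave family is t-concave for every $t>1$.

### 2.2 Examples

**t-exponential families.** If $p_\theta(y\mid x)=\exp_t(\langle\Phi(x,y),\theta\rangle-g_t(\theta\mid x))$, then

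$$p_\theta(y\mid x)^{-s}=1+s\big(g_t(\theta\mid x)-\langle\Phi(x,y),\theta\rangle\big).$$

This is convex because $g_t$ is (Ding et al., 2011, Theorem 2.1). Binary and multiclass t-logistic regression are special cases.

**Student's t regression.** Let $y=\langle\theta,x\rangle+\varepsilon$, where $\varepsilon$ has density $f(u)\propto(1+u^2/k)^{-(k+1)/2}$. The function $f^{-1/(k+1)}$ is convex, so $t=1+1/(k+1)<2$ for every $k>0$. Cauchy noise gives $t=3/2$.

**Heteroscedastic regression.** Let $y=\mu+\sigma\varepsilon$ with the same noise, where both $\mu$ and $\sigma>0$ are linear in $\theta$. Then $1/p=\sigma/f((y-\mu)/\sigma)$ is a perspective of the convex function $1/f$, so $t=2$.

**Robit regression.** The distribution function $F$ of $f$ has $F^{-1/k}$ convex (Borell, 1975). Binary regression with link $F$ therefore has $t=1+1/k$.

## 3. Maximum Likelihood Estimation

The covariate $x_i$ may depend arbitrarily on the earlier observations. Given these and $x_i$, the label $y_i$ is drawn from $p_{\theta^*}(\cdot\mid x_i)$, for an unknown $\theta^*\in\Theta$. We write $\mathbb E_i$ for the expectation over $y_i$ alone, and set

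$$L_i(\theta)=p_\theta(y_i\mid x_i),\qquad l_i(\theta)=L_i(\theta)^{-s},\qquad r_i(\theta)=\frac{L_i(\theta)}{L_i(\theta^*)}.$$

An algorithm is given evaluation oracles for $L_1,\dots,L_m$ and a membership oracle for $\Theta$. The numerical size of an instance is described by a known number $\Lambda\ge3$.

**Assumption 3.1** *The set $\Theta$ is compact and convex, and lies between the Euclidean balls of radii $1$ and $\Lambda$ about the origin. Almost surely, each $L_i$ is positive on $\Theta$, $\log L_i$ is $\Lambda$-Lipschitz, and $\max L_i\le\Lambda\min L_i$.*

This assumption is in force throughout, and only $\log\Lambda$ enters our bounds. For $C$-class t-logistic regression with scores bounded by $B$, we have $1\le l_i\le C^s+2sB$ and $\|\nabla\log L_i\|\le2\|x_i\|$. For fixed $t$, we can thus take $\Lambda$ polynomial in $C$, $\max_i\|x_i\|$ and the radius of $\Theta$. The other examples have similar polynomial bounds, which in the heteroscedastic case also involve the largest value of $1/\sigma$.

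We measure optimization error by $\operatorname{gap}(\theta)=J(\theta)-\min_\Theta J$. We measure statistical error by the squared Hellinger distance

$$H_i(\theta)=1-\int\sqrt{p_\theta(y\mid x_i)\,p_{\theta^*}(y\mid x_i)}\,d\nu(y)=\mathbb E_i\Big[1-\sqrt{r_i(\theta)}\Big].$$

The complexity of the problem is summarized by

$$R=1+d\log(4\Lambda^2m).$$

The next two lemmas collect standard tools.

**Lemma 3.2** *(a) For every $\theta\in\Theta$ there is a set $B_\theta\subset\Theta$ of relative volume $e^{1-R}$ on which every $\log L_i$ is within $1/(2m)$ of $\log L_i(\theta)$.*

*(b) Let $g:[1/\Lambda,\Lambda]\to\mathbb R$ be 2-Lipschitz as a function of $\log r$. Suppose that $e^{g(r)}\le1+\lambda(r-1)$ for some $\lambda\ge0$. Then $\mathbb E\max_\theta\sum_ig(r_i(\theta))\le R$.*

**Proof** For (a), take $B_\theta=(1-\epsilon)\theta+\epsilon\Theta$ with $\epsilon=1/(4\Lambda^2m)$.

For (b), note that $\mathbb E_ir_i(\theta)\le1$. Hence $\exp\sum_ig(r_i(\theta))$ has mean at most one for each $\theta$, and so does its uniform average $A$ over $\Theta$. By (a), $\log A\ge\sum_ig(r_i(\theta))-R$ for every $\theta$. Finally, $\mathbb E\log A\le0$ by Jensen's inequality. ■

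Taking $g=\log$ shows that every estimator $\hat\theta$ satisfies

$$\mathbb E\operatorname{gap}(\hat\theta)\le R-\mathbb E\sum_i\log r_i(\hat\theta).\tag{2}$$

**Lemma 3.3** *Let $0<s\le1$ and $a=\min(s,1-s)$. For $r\ge1/\Lambda$,*

$$r^s-1\le s(r-1)-a(\sqrt r-1)^2,\qquad-\log r\le1-r+(2+\log\Lambda)(\sqrt r-1)^2.\tag{3}$$

*Consequently, for each fixed $\theta$,*

$$\mathbb E_i[1-r_i(\theta)^s]\ge2aH_i(\theta),\qquad\mathbb E_i[-\log r_i(\theta)]\le2(2+\log\Lambda)H_i(\theta).\tag{4}$$

**Proof** The function $s\mapsto r^s-1-s(r-1)$ is convex, vanishes at $0$ and $1$, and equals $-(\sqrt r-1)^2/2$ at $1/2$. This proves the first inequality in (3).

For the second, put $u=\sqrt r$, so that $r-1-\log r=(u-1)^2+2(u-1-\log u)$. If $u\ge1$, then $u-1-\log u\le(u-1)^2/2$. If $u<1$, then

$$u-1-\log u=\sum_{k\ge2}\frac{(1-u)^k}{k}\le(1-u)^2\Big(\frac12-\log u\Big).$$

For (4), take expectations in (3) and use $2H_i=\mathbb E_i(\sqrt{r_i}-1)^2+(1-\mathbb E_ir_i)$, in which both terms are nonnegative. ■

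## 4. Local Optima

Block coordinate descent alternates between a $\xi$-step, which sets $\xi_i\propto1/l_i(\theta)$, and a $\theta$-step, which minimizes $\sum_i\xi_il_i$. We call $\theta$ a *fixed point* if it minimizes

$$\theta'\mapsto\sum_i l_i(\theta')/l_i(\theta)$$

over $\Theta$. At $\theta$, this convex function has the same directional derivatives as $sJ$. Hence every local minimizer of $J$ is a fixed point.

### 4.1 A Guarantee for t < 2

**Theorem 4.1** *Let $p_\theta$ be a t-concave family of probability mass functions on $C$ labels, with $1<t<2$. The largest gap of a fixed point has expectation at most*

$$c_t\,\big(R+(Cm)^{t-1}R^{2-t}\big)\log\Lambda,$$

*where $c_t$ depends only on $t$.*

**Proof** Let $a=\min(s,1-s)$, $b=a/(4+2\log\Lambda)$ and $K\ge1$. On $[1/\Lambda,\Lambda]$ define

$$G(r)=\min(r,K)^s-1-b\log r.$$

By (3),

$$G(r)\le(s-b)(r-1)-\tfrac a2(\sqrt r-1)^2.$$

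The terms $\min(r,K)^s-1$ and $-b\log r$ have opposite signs, and $b|\log r|\le1/4$. Therefore $|G|\le K^s$.

For $r\le4$, the first term is at most $3|\sqrt r-1|$ in absolute value. The second is at most $|\sqrt r-1|$, because $|\log r|\le(2+\log\Lambda)|\sqrt r-1|$. For $r>4$, we have $|G|\le r\le4(\sqrt r-1)^2$. In both cases $G^2\le16K^s(\sqrt r-1)^2$.

Put $\mu=a/(32K^s)$. Then

$$e^{\mu G}\le1+\mu G+\mu^2G^2\le1+\mu(s-b)(r-1).$$

The function $\mu G$ is 2-Lipschitz in $\log r$, so Lemma 3.2 gives $\mathbb E\max_\theta\sum_iG(r_i(\theta))\le32K^sR/a$.

Now let $\theta$ be a fixed point. Comparing with $\theta'=\theta^*$ gives $\sum_ir_i(\theta)^s\ge m$. Since $r_i(\theta)\le1/L_i(\theta^*)$, it follows that

$$-b\sum_i\log r_i(\theta)\le\sum_iG(r_i(\theta))+\sum_iL_i(\theta^*)^{-s}\,\mathbf 1[L_i(\theta^*)<1/K].$$

Each term of the last sum has expectation at most $CK^{s-1}$. Choose $K=\max(1,Cm/R)$ and apply (2). ■

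### 4.2 Shortcomings of Local Search

The exponent of $m$ in Theorem 4.1 cannot be improved.

**Theorem 4.2** *For every $t>1$ there is $c>0$ with the following property. For all large $m$, there is a fixed design for binary t-logistic regression, with $d=4$ and $\Lambda$ polynomial in $m$, on which with probability at least $c$ some local minimizer of $J$ has gap at least $c\,m^{\min(t-1,1)}$.*

**Proof** The model is $p_\theta(y\mid x)=\sigma(y\langle\theta,x\rangle)$, where

$$\sigma(u)+\sigma(-u)=1,\qquad\sigma(-u)^{-s}-\sigma(u)^{-s}=2su.$$

The loss $\ell=-\log\sigma$ is positive, decreasing, unbounded and 2-Lipschitz. Fix $A$ with $\ell(-A/4)\ge9$. Let $M=\lfloor m/3\rfloor$ and define $U$ by $\sigma(-U)=1/M$, so that $U\asymp m^s$. Put $n=\min(M,\lfloor U/A\rfloor)$.

Write $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)$ and $q(j)=\theta_1+\theta_2j+\theta_3j^2$. Let $\Theta$ be the ball of radius $Um^2$ and let $\theta^*=(1,0,0,0)$. We specify the covariates through their scores $\langle\theta,x\rangle$:

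1. $n$ points with score $\theta_0$;
2. one point with score $U\theta_0+q(j)$ for each $j=1,\dots,M$;
3. one point with score $U\theta_0+2q(j)$ for each $j=1,\dots,M$.

The remaining covariates are zero, and we omit their constant contribution to $J$.

Choose $\bar p\in(1/2,\sigma(1))$ with $c_1:=\log2-\bar p\,\ell(1)-(1-\bar p)\ell(-1)>0$. With probability tending to $e^{-2}$, the following all occur: at least $\bar pn$ labels in group 1 are positive, exactly one label in group 2 is negative, and no label in group 3 is negative. Work on this event, and let $k$ be the index of the negative label in group 2.

At the point with $\theta_0=0$ and $q(j)=U(j-k)^2$,

$$J\le(n+2)\log2+2M\ell(U)\le n\log2+6.$$

Whenever $\theta_0\le A/U$, group 1 contributes at least $n\log2-2$. For $\theta_0\ge0$ this follows from the Lipschitz bound. For $\theta_0<0$ it holds because most of the labels in the group are positive.

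On the hyperplane $\theta_0=A/U$, the two points with index $k$ contribute

$$\ell(-A-q(k))+\ell(A+2q(k))\ge9.$$

Indeed, the first term is at least $9$ if $q(k)\ge-3A/4$, and the second is at least $9$ otherwise. Thus $J\ge n\log2+7$ on this hyperplane.

It follows that a minimizer of $J$ over $\Theta\cap\{\theta_0\le A/U\}$ lies off the hyperplane. It is therefore a local minimizer over $\Theta$, and its value is at least $n\log2-2$. On the other hand, $J(\theta^*)\le n(\log2-c_1)+\log M+4$. The gap is at least $c_1n-\log M-6$, and $n\asymp m^{\min(s,1)}$. ■

## 5. Global Optimization for t ≤ 2

The local minimum above arises because one mislabeled example is allowed to set its own weight. We now evaluate each weight at parameters drawn before that example is seen.

If $t<3/2$, we first replace $t$ by $3/2$. Hence $1/2\le s\le1$ in this section. Let $N=100m^2$ and $V_0=0$. For $i=1,\dots,m$, the algorithm proceeds as follows.

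1. Let $\pi_i$ be the distribution on $\Theta$ with density proportional to $e^{-V_{i-1}}$. Draw $\theta_{i1},\dots,\theta_{iN}$ independently from a distribution on $\Theta$ within total variation distance $1/(10m)$ of $\pi_i$.
2. Set $\xi_i=\frac1N\sum_{j=1}^NL_i(\theta_{ij})^s$.
3. Set $V_i=V_{i-1}+\xi_il_i-1$.

Finally it performs a single $\theta$-step, and outputs $\hat\theta\in\Theta$ with $V_m(\hat\theta)\le\min V_m+1$.

**Theorem 5.1** *Let the family be t-concave with $1<t\le2$, and put*

$$\Gamma=R\cdot\min\Big\{\frac1{2-t},\;m^{2/3}\Big\}.$$

*The algorithm uses $\operatorname{poly}(d,m,\log\Lambda)$ oracle calls and arithmetic operations. For an absolute constant $c$,*

$$\mathbb E\sum_{i=1}^mH_i(\theta_{i1})\le c\,\Gamma,\tag{5}$$

$$\mathbb E\operatorname{gap}(\hat\theta)\le c\,\Gamma\log\Lambda.\tag{6}$$

If the covariates are i.i.d. and $I$ is uniform on $\{1,\dots,m\}$, then (5) bounds the expected squared Hellinger error of $\theta_{I1}$ at a fresh covariate by $c\Gamma/m$. For fixed $t<2$ this is $O(d\log(m\Lambda)/m)$. No estimator has a worst-case rate better than $d/m$, since t-logistic regression with the basis vectors as covariates contains the problem of estimating $d$ separate coins.

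The proof occupies the rest of this section.

### 5.1 Running Time

We use two standard results. Let $V$ be convex and $\Lambda'$-Lipschitz on a body $\Theta$ as in Assumption 3.1, both given by oracles. Then one can minimize $V$ to additive error $\epsilon$ (Grötschel et al., 1988). One can also sample from the density proportional to $e^{-V}$ to total variation error $\epsilon$ (Lovász and Vempala, 2006; see also Kook and Vempala, 2024). Both take time polynomial in $d$, $\log(\Lambda\Lambda')$ and $1/\epsilon$.

In our algorithm $\xi_il_i\le\Lambda$, so each $V_i$ is convex and $m\Lambda^2$-Lipschitz. We draw $100m^3$ samples and minimize once, which proves the claimed running time.

### 5.2 A Potential Inequality

Let $\widehat{\mathbb E}_i$ denote the average over the draws of round $i$. Define

$$w_i(\theta)=\xi_il_i(\theta),\qquad z_i=w_i(\theta^*).$$

The choice of $\xi_i$ gives

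$$\widehat{\mathbb E}_i[1/w_i]=1,\qquad z_i=\widehat{\mathbb E}_i[r_i^s],\qquad r_i(\theta)^s=z_i/w_i(\theta).\tag{7}$$

Since $e^{1-w}\le1/w$ for $w>0$, the quantity

$$S_i=1-\widehat{\mathbb E}_i\,e^{1-w_i}=\widehat{\mathbb E}_i\big[1/w_i-e^{1-w_i}\big]$$

is nonnegative.

Let $\kappa_i$ be the supremum distance between the distribution functions of $l_i(\theta)$ under $\pi_i$ and under $\widehat{\mathbb E}_i$. Given the earlier rounds, the draws are independent of $l_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $N$ samples errs by more than $u$ with probability at most $2e^{-2Nu^2}$ (Massart, 1990). Hence

$$\mathbb E\kappa_i\le\frac1{10m}+\frac{1.26}{\sqrt N}\le\frac1{4m}.$$

If a continuous function $\psi$ has total variation $v$ on $(0,\infty)$, integration by parts gives

$$\big|\mathbb E_{\pi_i}\psi(w_i)-\widehat{\mathbb E}_i\psi(w_i)\big|\le v\kappa_i.\tag{8}$$

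This holds for all values of $\xi_i$ simultaneously, so the dependence of $\xi_i$ on the draws does no harm.

**Lemma 5.2** *For every $n\le m$ and every $\theta\in\Theta$,*

$$\sum_{i\le n}S_i-\Big(1+\frac1m\Big)V_n(\theta)\le R+e\sum_{i\le n}\kappa_i.$$

**Proof** Let $Z_i=\mathbb E_{\pi_i}e^{1-w_i}$. By (8), $\log Z_i\le Z_i-1\le-S_i+e\kappa_i$. The product $Z_1\cdots Z_n$ telescopes to the uniform average of $e^{-V_n}$ over $\Theta$.

On the set $B_\theta$ of Lemma 3.2 we have $w_i\le(1+1/m)w_i(\theta)$ for all $i$, and therefore $V_n\le(1+1/m)V_n(\theta)+1$. Restricting the average to this set gives

$$\sum_{i\le n}\log Z_i\ge-R-(1+1/m)V_n(\theta).$$

Combining the two bounds proves the lemma. ■

Given the past and $x_i$, the label $y_i$ is independent of the draws of round $i$. So (4) and (7) imply

$$\mathbb E[1-z_i]\ge2(1-s)\,\mathbb EH_i(\theta_{i1})\ge0.\tag{9}$$

In particular, $\mathbb EV_n(\theta^*)\le0$ for every $n$. Put $D_i=V_{i-1}(\theta^*)-\min V_{i-1}$. Apply Lemma 5.2 at $\theta^*$ and at a minimizer of $V_{i-1}$, and take expectations. This yields

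$$\mathbb E\sum_{i=1}^m(1-z_i)\le R+1,\qquad\mathbb E\sum_{i=1}^mS_i\le R+1,\qquad\mathbb ED_i\le R+1.\tag{10}$$

For $s<1$, combining (9) and (10) gives

$$\mathbb E\sum_iH_i(\theta_{i1})\le\frac{R+1}{2(1-s)}.$$

This proves (5) for the first term of the minimum in $\Gamma$.

### 5.3 The Critical Case

At $t=2$, inequality (9) gives no control of the error. We instead use the other two bounds in (10), by an argument that is valid for all $s\in[1/2,1]$. A small $S_i$ forces $w_i$ to be close to one on most of $\pi_i$. By convexity, $w_i$ then cannot be much smaller than one at $\theta^*$. We fix a round and drop its index.

For $0<w\le1$,

$$\frac1w-e^{1-w}=\sum_{k\ge2}(1-w)^k\Big(1-\frac1{k!}\Big)\ge\frac{(1-w)^2}{2w}.$$

Using $\widehat{\mathbb E}[1/w]=1$ and the Cauchy–Schwarz inequality, we get

$$\widehat{\mathbb E}\Big(1-\frac1w\Big)_+=\widehat{\mathbb E}\Big(\frac1w-1\Big)_+\le\Big(\widehat{\mathbb E}\,\frac{(1-w)_+^2}{w}\Big)^{1/2}\le\sqrt{2S}.\tag{11}$$

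Let $\psi(w)=\min(1,|w-1|)$. It has total variation $2$ and satisfies $\psi(w)\le(1/w-1)_++2(1-1/w)_+$. By (8) and (11),

$$\mathbb E_\pi\psi(w)\le3\sqrt{2S}+2\kappa.\tag{12}$$

Now contract $\Theta$ towards the true parameter. Set

$$\tau=\frac1{2d+D},\qquad T\theta=(1-\tau)\theta+\tau\theta^*.$$

The potential $V$ of $\pi$ is convex, so $V(T\theta)\le V(\theta)+\tau D$. If $\theta\sim\pi$, the density of its image, evaluated at $T\theta$, is

$$(1-\tau)^{-d}\pi(\theta)\le e^{2\tau d+\tau D}\pi(T\theta)=e\,\pi(T\theta).$$

Thus $\mathbb E_\pi\psi(w(T\theta))\le e\,\mathbb E_\pi\psi(w)$.

Convexity of $w$ gives

$$\tau(1-z)\le\big(1-w(T\theta)\big)+(1-\tau)\big(w(\theta)-1\big).$$

The left side is at most one, so $\tau(1-z)_+\le\psi(w(T\theta))+\psi(w(\theta))$. Averaging over $\pi$, and using (12) and $\kappa\le1$, we obtain

$$(1-z)_+\le c\,(2d+D)\sqrt{S+\kappa}.$$

Since $(1-z)_+\le1$, we may raise the right side to the power $2/3$. Hölder's inequality, (10) and $d\le R$ now give

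$$\mathbb E\sum_i(1-z_i)_+\le c\Big(\sum_i\mathbb E(2d+D_i)\Big)^{2/3}\Big(\sum_i\mathbb E(S_i+\kappa_i)\Big)^{1/3}\le c'Rm^{2/3}.$$

Finally, $s\ge1/2$ and (7) imply

$$1-\sqrt{r_i}\le(1-z_i/w_i)_+\le(1-z_i)_++(1-1/w_i)_+.$$

Average this over the draws, take expectations, and use (10) and (11):

$$\mathbb E\sum_iH_i(\theta_{i1})\le c'Rm^{2/3}+\sqrt{2m(R+1)}.$$

This completes the proof of (5).

### 5.4 The Final θ-Step

By (7), the inequality $\log w\le w-1$ and the choice of $\hat\theta$,

$$-s\sum_i\log r_i(\hat\theta)=\sum_i\log w_i(\hat\theta)-\sum_i\log z_i\le V_m(\theta^*)+1-\sum_i\log z_i.$$

Jensen's inequality gives $-\log z_i\le s\,\widehat{\mathbb E}_i[-\log r_i]$. Taking expectations, and using $\mathbb EV_m(\theta^*)\le0$ and (4), we find

$$-\mathbb E\sum_i\log r_i(\hat\theta)\le2+2(2+\log\Lambda)\,\mathbb E\sum_iH_i(\theta_{i1}).$$

Together with (2) and (5), this proves (6), and with it Theorem 5.1. ■

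## 6. Hardness for t > 2

We now show that the range of Theorem 5.1 cannot be extended. The hard models have no covariates, so we write $H$ for $H_i$.

**Theorem 6.1** *For every $t>2$ there are $c,c'>0$ with the following property. Consider correctly specified t-concave models on $\Theta=[-1,1]^d$ with $\Lambda=O(\sqrt d)$, and let $m\ge c'd$. Call $\theta$ acceptable if $\operatorname{gap}(\theta)\le cm$ or $H(\theta)\le c$.*

*(a) A randomized algorithm which finds an acceptable point with probability at least $2/3$ on every such model must make $e^{\Omega(d)}$ evaluations of the $L_i$.*

*(b) Suppose that $m$ is polynomial in $d$, and that each $L_i$ is supplied as a program which evaluates it to any requested precision in polynomial time. If a randomized polynomial time algorithm finds an acceptable point with probability at least $2/3$ on every such model, then NP = RP.*

**Proof** By decreasing $t$ slightly, we may assume that it is rational. In this proof $\langle u,v\rangle=\frac1d\sum_ju_jv_j$, and $\|\cdot\|$ is the corresponding norm. Define

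$$\alpha=\frac1{t-1}<1,\quad\beta=\frac{1+\alpha}2,\quad\gamma=\frac{1-\beta}2,\quad K=2+\frac1\gamma,\quad\rho=\sqrt{1-\frac\gamma K},\quad\epsilon=\frac\gamma{2K}.$$

For each $v\in\{\pm1\}^d$ we construct a model with true parameter $v$.

*Step 1: a convex function which hides $v$.* On $\mathbb R^d$ let

$$\varphi_v(\theta)=K\|\theta\|^2-\gamma-K\big(\rho-\|\theta-v\|\big)_+^2,$$

$$q_v(\theta)=(1+\beta)\|\theta\|^2-2\beta\langle\theta,v\rangle-2\gamma.$$

Both functions vanish at $v$. Up to an affine term, $\varphi_v$ equals $K[u^2-(\rho-u)_+^2]$ with $u=\|\theta-v\|$. This expression is convex and increasing in $u$, and affine for $u\le\rho$. Hence $\varphi_v$ is convex, and it is affine along each radius of the ball $\|\theta-v\|\le\rho$.

We claim that $\varphi_v\ge q_v$. When $\|\theta-v\|\ge\rho$,

$$\varphi_v-q_v\ge\|\theta\|^2/\gamma-2\|\theta\|+\gamma\ge0.$$

Along each radius of the ball, $\varphi_v-q_v$ is concave and is nonnegative at both ends. This proves the claim.

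Expanding the square also shows that

$$\|\theta-v\|<\rho\quad\Longrightarrow\quad\langle\theta,v\rangle>\epsilon.\tag{13}$$

*Step 2: the observable outcomes.* Let $\delta\le1/2$ be a small positive rational constant, depending only on $t$. Introduce an outcome $0$, and outcomes $(j,b)$ for $j\le d$ and $b=\pm1$, with

$$p_\theta(0)=1-\tfrac12\alpha\delta^2\varphi_v(\theta),\qquad\nu(0)=\tfrac12,$$

$$p_\theta(j,b)=(1+b\delta\theta_j)^{-\alpha},\qquad\nu(j,b)=\frac{(1+b\delta v_j)^\alpha}{4d}.$$

Since $|\varphi_v|\le K$ on $\Theta$, the concave function $p_\theta(0)$ lies in $[1/2,3/2]$ for small $\delta$. So $p_\theta(0)^{1-t}$ is convex. Moreover, $p_\theta(j,b)^{1-t}$ is affine.

The total probability of these outcomes is

$$M(\theta)=\frac12-\frac{\alpha\delta^2}4\varphi_v(\theta)+\frac1{2d}\sum_jF(\theta_jv_j),$$

where

$$F(u)=\frac12\Big(\frac{1+\delta}{1+\delta u}\Big)^\alpha+\frac12\Big(\frac{1-\delta}{1-\delta u}\Big)^\alpha.$$

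We have $F(1)=1$ and $F'(1)=\alpha\delta^2/(1-\delta^2)\ge\alpha\delta^2$. Uniformly on $[-1,1]$,

$$F''=\alpha(1+\alpha)\delta^2(1+O(\delta))\le\alpha(1+\beta)\delta^2$$

for small $\delta$. Taylor's theorem at $u=1$ gives

$$F(u)\le1+\tfrac12\alpha\delta^2\big[(1+\beta)u^2-2\beta u-2\gamma\big].$$

Consequently

$$M(\theta)\le1+\tfrac14\alpha\delta^2\big(q_v(\theta)-\varphi_v(\theta)\big)\le1,\qquad M(v)=1.$$

*Step 3: normalization.* The deficit $\Delta=1-M$ is continuous and nonnegative, and $\Delta(v)=0$. Take nested dyadic partitions of $\Theta$ into cubes, each a product of intervals. For each cube $Q$ with parent $Q'$, add an outcome of $\nu$-measure one with density

$$p_\theta(Q)=\big(\inf\nolimits_Q\Delta-\inf\nolimits_{Q'}\Delta\big)\,\mathbf 1[\theta\in Q].$$

These densities are t-concave because $Q$ is convex. Their sum telescopes to $\Delta(\theta)$. We have thus constructed an exactly normalized t-concave family.

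Under $\theta^*=v$ the added outcomes never occur. Outcome $0$ has probability $1/2$ and each $(j,b)$ has probability $1/(4d)$, whatever $v$ is. Assumption 3.1 holds with $\Lambda=O(\sqrt d)$.

*Step 4: acceptable points are close to $v$.* Let $r(\theta)=p_\theta(y)/p_v(y)$. For $y=(j,b)$, the quantity $|\sqrt{r(\theta)}-1|$ is at least a constant multiple of $|\theta_j-v_j|$. Hence there is $c_0>0$, depending only on $t$, such that $\|\theta-v\|\ge\rho$ implies

$$H(\theta)\ge\tfrac12\mathbb E\big(\sqrt{r(\theta)}-1\big)^2\ge c_0,\qquad\mathbb E[-\log r(\theta)]\ge2H(\theta)\ge2c_0.$$

There are $2d+1$ observable outcomes, and $|\log r|\le2$ on each. Their empirical frequencies have expected $L_1$ error at most $\sqrt{(2d+1)/m}$. If $c'$ is large, this error is at most $c_0/2$ with probability at least $0.99$. On that event, every $\theta$ with $\|\theta-v\|\ge\rho$ has $J(\theta)-J(v)\ge c_0m$.

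Take $c=c_0/2$. By (13), a successful algorithm outputs a point with $\langle\theta,v\rangle>\epsilon$ with probability more than $1/2$.

*Step 5: proof of (a).* Choose $v$ uniformly at random. Run the algorithm with $\varphi_v$ replaced by $K\|\theta\|^2-\gamma$. All queries and the output of this run are independent of $v$. By Hoeffding's inequality, each of these points satisfies $\langle\theta,v\rangle>\epsilon$ with probability at most $e^{-\epsilon^2d/2}$.

If none of them does, then by (13) the run agrees with the true run, and the true output has $\langle\theta,v\rangle\le\epsilon$. Step 4 therefore forces at least $\frac12e^{\epsilon^2d/2}-1$ queries.

*Step 6: proof of (b).* We use two known results.

- For fixed $\epsilon>0$ there are codes $\operatorname{Enc}:\{0,1\}^n\to\{\pm1\}^d$, with $d=\operatorname{poly}(n)$ and polynomial time encoding, for which all messages $u$ with $\langle\operatorname{Enc}(u),\omega\rangle\ge\epsilon$ can be listed in polynomial time, given $\omega\in\{\pm1\}^d$ (Guruswami and Sudan, 2000).
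- If a randomized polynomial time algorithm finds, with constant probability, the solution of every uniquely satisfiable Boolean formula, then NP = RP (Valiant and Vazirani, 1986).

List decoding extends to any $\theta\in[-1,1]^d$. Indeed, $\theta$ is the mean of the sign vectors $(\operatorname{sign}(\theta_j-\tau))_j$ for $\tau$ uniform on $[-1,1]$. There are at most $d+1$ distinct such vectors, and we decode them all.

Given a formula with unique solution $u$, let $v=\operatorname{Enc}(u)$. The following program evaluates $\varphi_v(\theta)$ and can be written from the formula alone. It list decodes $\theta$ and tests each candidate against the formula. If a candidate satisfies the formula, the program now knows $v$ and computes $\varphi_v(\theta)$. Otherwise it returns $K\|\theta\|^2-\gamma$, which is correct by (13).

The other observable likelihoods and the distribution of the data do not depend on $v$. We can therefore generate an instance in polynomial time and run the assumed algorithm on it. By Step 4, list decoding its output recovers $u$ with probability more than $1/2$. Hence NP = RP. ■

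## 7. Discussion

### 7.1 Related Work

**Non-convex likelihoods.** Mei et al. (2018) prove that some non-convex classification and regression risks have benign landscapes, for sub-Gaussian covariates with nondegenerate covariance. Nickl and Wang (2020) and Altmeyer (2022) sample from log-concave surrogates of a posterior, using local curvature and an initial point near the truth. For generalized linear models one can replace the likelihood by the convex matching loss (Auer et al., 1996), and Amid et al. (2019) develop tempered losses of this type. The guarantees of Kakade et al. (2011) for such models depend polynomially on the norm of the parameter. Reeds (1985) showed that false maxima persist in the Cauchy location model, an early instance of the phenomenon in Theorem 4.2. We know of no earlier global guarantee based on t-concavity alone.

**Generalized concavity.** Chandrasekaran et al. (2009) extend efficient sampling to functions $f$ on $\mathbb R^d$ with $f^{-1/(d-1)}$ convex, and show that this is the limit for isoperimetry. Their condition concerns the entire function and implies unimodality. Ours concerns each factor, does not depend on the dimension, and allows the product to be multimodal.

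**Ingredients of the algorithm.** The weights $\xi_i$ and the convex $\theta$-step are due to Ding et al. (2011). Related tangent bounds are used in variational inference (Jaakkola and Jordan, 2000; Roy et al., 2025). The volume argument in Lemmas 3.2 and 5.2 comes from the analysis of universal portfolios (Blum and Kalai, 1999). Foster et al. (2018) combine exponential weights with log-concave sampling for logistic regression. Closest in spirit, Paes Leme et al. (2022) design updates which keep a density log-concave in contextual search. Controlling Hellinger error through fractional powers of likelihood ratios is standard (Zhang, 2006). Versions of the inequalities (3) appear in Kittaneh and Manasrah (2010) and Birgé and Massart (1998). The new ingredients here are the averaged weights, with their identities (7), and the contraction argument at $t=2$.

**Ingredients of the lower bound.** Hiding an optimum in an unknown direction is a classical device (Nemirovski and Yudin, 1983). So is encoding an NP witness with a list decodable code (Kumar and Sivakumar, 1999). What Section 6 adds is that the hidden point can be the true parameter of a normalized t-concave family as soon as $t>2$.

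### 7.2 Scope of the Results

Theorem 5.1 assumes that the labels follow the model, and it does not cover adversarial label flips. Some misspecification is tolerated, because Lemma 5.2 holds for every data sequence. Suppose that $t<2$ and that the true conditional density is at most $(1+\eta)p_{\theta^*}$. Then (9) loses at most $\eta$, and the bound (5) increases by $O(\eta m/(2-t))$.

Theorem 6.1 concerns the whole class of t-concave models, and algorithms whose input is the observed likelihood functions. It does not show that t-logistic regression itself is hard for $t>2$. Nor does it apply to algorithms which can also simulate data from the model.

## 8. Conclusion and Outlook

For a correctly specified model, convexity of $1/p_\theta$ is enough to approximate the global maximum of the likelihood in polynomial time. Convexity of any higher power of $1/p_\theta$ is not enough. In particular, binary and multiclass t-logistic regression can be fitted globally throughout $1<t\le2$. This range includes every value used in the experiments of Ding et al. (2011), as well as their closed form loss at $t=2$.

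Three questions remain. We do not know whether the factor $m^{2/3}$ at $t=2$ is necessary. We also do not know whether access to a simulator moves the threshold. Finally, our running time is a large polynomial, and it would be useful to obtain the same guarantees with far fewer samples per example.
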